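# A MAXIMUM PRINCIPLE FOR A GENERAL OPTIMAL CONTROL PROBLEM WITH A STATE-DEPENDENT DELAY IN A MEASURABLE CONTROL AND MOVING LIMITS OF INTEGRATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider a Volterra-type control system in which the limits of integration and one delayed argument are state variables. The delay may act on the control and on the velocity. The final time is variable, and there are endpoint, pure state and regular mixed constraints. We prove a maximum principle for an arbitrary bounded measurable optimal control. We assume that the prehistory is smooth, the delay does not vanish, the delayed argument and the limits increase at a positive rate, and, at the final time, the state constraints are inactive and the control can be continued. The maximum is taken along whole orbits of the delay, with weights that depend on the comparison controls. The usual condition for prescribed delays is false in this setting. The restriction to one delay is essential: with two delays in the control, no necessary condition based on finitely many derivatives of the data can extend the usual stationarity condition.

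*2020 Mathematics Subject Classification.* Primary: 49K21; Secondary: 34K35, 34K43.

*Key words and phrases.* Volterra-type equation, outer state, state-dependent delay, neutral system, maximum principle, state and mixed constraints, change of time, energy law.

## 1. Introduction

How much of the first-order theory of optimal control survives when the system has memory? Dmitruk and Osmolovskii [8] studied this question for Volterra equations on a variable time interval with state and mixed constraints. They obtained stationarity conditions, including an evolution law for the energy. Their change of time led to a wider class of systems, whose integrand depends smoothly on the *outer state*, that is, on the state at the current moment.

In many models the outer state decides which part of the past is remembered. A typical equation is

$$
x(t)=c+\int_{r(t)}^{t}k(t,s,x(s),u(s))\,ds, \tag{1}
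$$

where $r(t)$ is itself an unknown. It may be the date of the oldest machine in service [11], the birth date of the individuals now reaching maturity [16], or the entry time of the fluid now leaving a pipe [6]. The kernel is then discontinuous in the outer state, and the derivative of (1) contains $u(r(t))$.

This term blocks the usual proofs of necessary conditions. A variation of size $\varepsilon$ moves $r$ by $O(\varepsilon)$. For a measurable $u$, the resulting change of $u(r(\cdot))$ in $L_1$ may tend to zero arbitrarily slowly. The formal adjoint equation contains $\dot u(r(t))$, which need not exist.

For constant or prescribed delays the maximum principle is well developed; see Banks [2], Guinn [10], Boccia and Vinter [3], and, for systems with a difference equation, Mordukhovich and Wang [14]. Controlled or state-dependent arguments in the *state* were treated by Samassi and Tahraoui [15] and recently by Jiang, Mendico, Wei, Zeng and Zheng [12]. There the delayed function can be differentiated. Asher and Sebesta [1] approached state-dependent delays by the classical calculus of variations. The work closest to ours is that of Clerget and Petit [6] on input-dependent hydraulic delays. They showed that the problem is not differentiable, and went on to study a smooth approximation of it. We know of no maximum principle for a state-dependent delay in a merely measurable control.

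Such a principle is proved here (Theorem 3.1). It covers one nonvanishing delay with an increasing delayed argument, acting on the control, the state and the velocity, together with any finite number of increasing limits of integration. The prehistory is smooth, the mixed constraints are regular in the sense of [8], and the reference process satisfies conditions (R1)–(R3) of Section 3. No derivative of the control appears. Its place is taken by an energy function that solves a difference equation. Theorem 3.2 shows that the result cannot be extended to two independent delays in the control.

The proof rests on a change of time that conjugates the delay of each comparison process to the delay of the optimal one. Transformations that remove a variable delay are known in the theory of delay equations (Smith [16], Brunner and Maset [4]). The use of the speed of time as a control goes back to Dubovitskii and Milyutin; see [7, 8]. Here that speed is free only on the prehistory and is then propagated by the system. We also use joint variations along the orbits of a delay, as in [10], chattering variations with a fixed point argument, as in [13, 17], and essential values at a free end time, as in [5].

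Section 2 states Problem A, and Section 3 states the results. In Section 4 we pass to an auxiliary System B on a fixed interval and construct comparison processes. Section 5 gives the Lagrange multipliers rule. Its analysis in Section 6 proves Theorem 3.1. Section 7 contains the proof of Theorem 3.2 and some comments.

## 2. General optimal control problem with state-dependent memory (Problem A)

On a variable interval $[0,T]$, consider the system

$$
\dot x(t)=f(w(t),u(t)),\qquad y(t)=h(w(t),u(t)),\qquad w(t)=\big(x(t),z(t),y(r(t))\big), \tag{2}
$$

$$
z_i(t)=\int_0^{b_i(t)}g_i(x(t),y(s))\,ds,\qquad y(s)=y_*(s)\quad\text{for } s<0. \tag{3}
$$

All variables are finite-dimensional, the $z_i$ are the scalar components of $z$, and the integrals are oriented. The vector $y$ collects whatever the system remembers, and $y_*$ is the given prehistory.

Some coordinates of $x\in\mathbb R^n$ have a special role. One is the time $t$: its component of $f$ is $1$ and its initial value is $0$. Another is the delayed argument $r$. Its component of $f$ is denoted by $a$, so that

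$$\dot r=a(w,u).$$

Each $b_i$ is also a coordinate of $x$, possibly $t$ or $r$. The unit rows selecting these coordinates are $e_t$, $e_r$, $e_{b_i}$.

The control $u=(u',u'')$ takes values in $\mathcal U=\mathbb R^d\times U$, where $U$ is an arbitrary compact set in a Euclidean space. Either part may be absent. Derivatives in $u$ and additive increments of $u$ always refer to $u'$.

*Problem A* is to minimize

$$J=\varphi_0(x(0),x(T)) \tag{4}$$

subject to (2), (3) and finitely many constraints

$$\varphi_i(x(0),x(T))\le 0\ \ (i\ge1),\qquad \eta(x(0),x(T))=0, \tag{5}$$

$$F_i(w(t),u(t))\le 0,\qquad G_j(w(t),u(t))=0, \tag{6}$$

$$\Phi_k(x(t))\le 0. \tag{7}$$

The functions $g_i,y_*,\varphi_i,\eta,\Phi_k$ are of class $C^1$. The functions $f,h,F,G$ and their first derivatives in $(w,u')$ are continuous. Put

$$\mathcal Z=\{(w,u): F\le0,\ G=0,\ a>0\},\qquad \mathcal U(w)=\{u:(w,u)\in\mathcal Z\}.$$

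**Assumption RMC.** At each point of $\mathcal Z$, the gradients $F_{iu}$ of the active inequalities and the gradients $G_{ju}$ are positively–linearly independent. Equivalently, $G_u$ has full row rank and there is a vector $\zeta$ with $G_u\zeta=0$ and $F_{iu}\zeta<0$ for all active $i$.

The following systems are special cases of (2)–(3).

- *Delay in the control.* Take $y=u$. A delay $r=t-D(x)$ gives $a=1-D'(x)f$. A hydraulic delay, defined by $\int_{r(t)}^t c(u(s))\,ds=1$ with $c>0$, gives $a=c(u)/c(y)$.
- *Neutral systems.* Take $y=(x,\dot x,u)$. Further delays in the state are obtained by integrating $\dot x$ up to the limits $b_i$. Iterates of $r$ are obtained by including delayed values in $y$.
- *Equation (1) with $k\in C^2$.* Take $y=(t,x,u)$ and differentiate.

**Definition 2.1.** A *process* is a solution of (2)–(3) on some $[0,T]$, $T>0$, with Lipschitz $x$ and bounded measurable $y,u$, such that $r(t)<t$ and $b_i(t)\le t$ for all $t\in[0,T]$, and $\dot r\ge\mathrm{const}>0$ a.e. It is *admissible* if it satisfies (5)–(7).

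Since $r$ is bi-Lipschitz, $y(r(t))$ is defined almost everywhere. We do not assume that a control $u(t)$ determines a unique solution, or any solution.

**Definition 2.2.** An admissible process $(x^0,z^0,y^0,u^0)$ on $[0,T]$ gives a *Pontryagin minimum* if for every $K$ there is $\varepsilon>0$ with the following property. No admissible process on $[0,T']$ has a smaller cost if $|u|\le K$, $|T'-T|<\varepsilon$ and, on the common interval,

$$\max|x-x^0|<\varepsilon,\qquad \int|u-u^0|\,dt<\varepsilon.$$

Every strong local minimum is a Pontryagin minimum.

## 3. Maximum principle in Problem A

Fix a reference process on $[0,T]$. Functions written without arguments are evaluated along it, and relations between measurable functions hold almost everywhere. Put $r_0=r^0(0)$ and $I_-=[r_0,0)$.

A vector $c$ is an *essential limit value* of a function $\chi$ at $s_0$ if, for every $\delta>0$, the set $\{s:|s-s_0|<\delta,\ |\chi(s)-c|<\delta\}$ has positive measure. Let $Y_T$ be the compact set of essential limit values of $y^0$ at $r^0(T)$. We assume:

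**(R1)** Each $b_i$ either is the coordinate $t$, or satisfies $b_i^0(t)<t$ on $[0,T]$ and $\dot b_i^0\ge\mathrm{const}>0$.

**(R2)** $\Phi_k(x^0(T))<0$ for all $k$.

**(R3)** $\mathcal U(x^0(T),z^0(T),y)\neq\emptyset$ for all $y\in Y_T$.

Condition (R3) says that the control can be continued past $T$. It holds, for instance, if $F,G,a$ do not depend on the delayed variable, or if there are no mixed constraints and $a>0$.

**Multipliers.** These are:

- numbers $\alpha_i$ and a row $\beta$, corresponding to (4)–(5);
- Radon measures $\mu_k$ on $[0,T]$, corresponding to (7);
- bounded measurable rows $\nu,m$ on $[0,T]$, corresponding to (6), and $\lambda$, corresponding to (3);
- a row $\psi$ of bounded variation on $[0,T]$, left continuous on $(0,T]$, where $\psi(0)$ is the value before a possible jump at $0$;
- a bounded measurable row $q$ and a bounded measurable scalar $E$, called the *energy*, both on $[r_0,T]$.

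Introduce the endpoint Lagrange function $l(x_0,x_1)=\sum_{i\ge0}\alpha_i\varphi_i+\beta\eta$ and the memory term

$$M(s,y)=\sum_i\int_{\{t\in[0,T]\,:\,b_i^0(t)>s\}}\lambda_i(t)\,g_i(x^0(t),y)\,dt .$$

The Pontryagin function and the augmented Pontryagin function are

$$H(t,w,u)=\psi(t)f(w,u)+M(t,h(w,u)), \tag{8}$$

$$\overline H=H+q(t)h-E(r^0(t))\,a-\nu(t)F-m(t)G. \tag{9}$$

The subscripts $x,z,y$ on $\overline H$ denote derivatives in the three parts of $w$. The outer state and the moving limits contribute the functions

$$\Gamma_i(t)=g_i\big(x^0(t),y^0(b_i^0(t))\big),\qquad R_i(t)=\int_0^{b_i^0(t)}g_{ix}(x^0(t),y^0(s))\,ds+\Gamma_i(t)e_{b_i},$$

$$S(s)=\sum_i\frac{\lambda_i(t)\Gamma_i(t)}{\dot b_i^0(t)}\bigg|_{t=(b_i^0)^{-1}(s)} .$$

In $S(s)$, the $i$-th term is omitted when $s\notin b_i^0([0,T])$.

**Chains.** For $\theta\in I_-$ put $\theta_0=\theta$, and define $\theta_k$ by $r^0(\theta_k)=\theta_{k-1}$ as long as $\theta_{k-1}\le r^0(T)$. We call $\theta_0<\theta_1<\dots<\theta_N$ the *chain with root* $\theta$, and $k$ the *level* of $\theta_k$. The lengths $N=N(\theta)\ge0$ are bounded, and the chains partition $[r_0,T]$.

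A tuple $(u_1,\dots,u_N)$ generates the values

$$y_0=y_*(\theta),\qquad w_k=(x^0(\theta_k),z^0(\theta_k),y_{k-1}),\qquad y_k=h(w_k,u_k).$$

It is *admissible* if $u_k\in\mathcal U(w_k)$ for all $k$. For such a tuple, set

$$
W(\theta;u_1,\dots,u_N)=\sum_{k=1}^{N}\frac{H(\theta_k,w_k,u_k)}{a(w_1,u_1)\cdots a(w_k,u_k)}. \tag{10}
$$

An empty sum is zero.

The maximum principle consists of the following conditions.

a) Nonnegativity: $\alpha_i\ge0$, $\nu_i\ge0$, $\mu_k\ge0$.

b) Nontriviality: $|\alpha|+|\beta|+\sum_k\mu_k([0,T])>0$.

c) Complementary slackness: $\alpha_i\varphi_i=0$ for $i\ge1$, $\ \nu_iF_i=0$, $\ \Phi_k\,d\mu_k=0$.

d) The adjoint equations in $x$ and $z$:

$$
-d\psi=\Big(\overline H_x+\sum_i\lambda_iR_i-Se_t\Big)dt-\sum_k\Phi_{kx}\,d\mu_k,\qquad \lambda=\overline H_z. \tag{11}
$$

e) The difference equations on $[0,T]$:

$$
\dot r^0(t)\,q(r^0(t))=\overline H_y,\qquad \dot r^0(t)\,E(r^0(t))=H+E(t), \tag{12}
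$$

with $q=0$ and $E=0$ on $(r^0(T),T]$.

f) Transversality: for some numbers $c_t,c_r$,

$$\psi(0)=l_{x_0}+c_te_t+c_re_r,\qquad \psi(T)=-l_{x_1}.$$

g) Stationarity in the control: $\overline H_u=0$.

h) The maximum condition: for almost all $\theta\in I_-$,

$$
\max W(\theta;u_1,\dots,u_N)=W\big(\theta;u^0(\theta_1),\dots,u^0(\theta_N)\big)=E(\theta), \tag{13}
$$

where the maximum is over all admissible tuples.

i) The energy law: for almost all $\theta\in I_-$,

$$E(\theta)=c_r+\int_{r_0}^{\theta}q(s)\dot y_*(s)\,ds. \tag{14}$$

j) The terminal condition: the function $\psi(T)f(x^0(T),z^0(T),y,u)$ is neither everywhere positive nor everywhere negative on the set

$$\{(y,u):\ y\in Y_T,\ u\in\mathcal U(x^0(T),z^0(T),y)\}.$$

For a constant prehistory, (14) says that the maximum in (13) has the same value on almost all chains. Condition j) is useful when $T$ lies on the chain of $0$. Without it, a problem whose fixed horizon is a multiple of a constant delay would have multipliers that carry no information.

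**Theorem 3.1.** *Let Assumption RMC hold. If a process gives a Pontryagin minimum in Problem A and satisfies (R1)–(R3), then there are multipliers of the classes listed above for which conditions a)–j) hold.*

The situation changes when the control has a second delay.

**Theorem 3.2.** *Let $k\ge1$ be an integer, $2^{-1/(8k)}<c<1$, and $e(s)=\exp(2\pi \mathrm i s)$. On $[0,7]$, consider a scalar state with $\dot x=0$, a complex control with $|u|\le(1-c)^{-1}$, the delayed arguments*

$$r_1(t)=t-1,\qquad r_2(t)=\frac{t-1}{2+x^{2k}},$$

*and the cost*

$$J=-x+\int_1^7\Big(|u(t)-u(r_1(t))|^2+|u(r_2(t))-cu(t)-e(r_2(t))|^2\Big)dt .$$

*There is $\delta>0$ such that the process*

$$x^0=0,\qquad u^0(t)=\sum_{j\ge0}c^je(2^jt)$$

*minimizes $J$ among all processes with $|x|\le\delta$. If the term $x^{2k}$ is deleted from $r_2$, then $J(x,u^0)=-x$ for all $x$, so the same process is not even stationary.*

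The two problems have analytic data whose derivatives up to order $2k-1$ coincide wherever $x=0$. In the second problem the delays are prescribed. Consequently, no necessary condition for two state-dependent delays can both depend only on finitely many derivatives of the data along the trajectory and imply ordinary stationarity when the delays are prescribed.

Sections 4–6 are devoted to Theorem 3.1. The letter $C$ denotes various constants.

## 4. System B on a fixed time interval

For any function $\chi$, write $\chi^-(\tau)=\chi(r^0(\tau))$. We describe a comparison process in a new time $\tau$, with $t=\rho(\tau)$ and $d\rho/d\tau=v>0$. The change is chosen so that

$$r(\rho(\tau))=\rho(r^0(\tau)),\qquad\text{whence}\qquad v\,a=v^-\dot r^0. \tag{15}$$

In the time $\tau$, every comparison process then has the same delayed argument $r^0$.

**Two preliminary lemmas.** The first restores the mixed constraints. The second solves all the forward systems below. We write $(\cdot)_+$ for the positive part.

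**Lemma 4.1.** *Each point of $\mathcal Z$ has a neighborhood on which there is a continuous map $\kappa(w,u)\in\mathcal U$ with these properties: it changes only $u'$, it is Lipschitz in $(w,u')$, the pairs $(w,\kappa(w,u))$ lie in a compact subset of $\mathcal Z$, and*

$$|\kappa(w,u)-u|\le C\big(|G(w,u)|+|F(w,u)_+|\big). \tag{16}$$

*Proof.* Take $G_u$ and $\zeta$ from Assumption RMC at the given point. The implicit function theorem, with $u''$ as a parameter, gives a map $P(w,u)\in u+\operatorname{Im}G_u^{\top}$ such that $G(w,P)=0$ and $|P-u|\le C|G(w,u)|$. Its derivatives in $(w,u')$ are continuous, and $P_u\zeta=\zeta$ at the given point.

For each active $i$, the derivative of $s\mapsto F_i(w,P(w,u+s\zeta))$ is therefore at most $-c<0$ near this point. Put

$$\kappa(w,u)=P(w,u+s\zeta),\qquad s=c^{-1}\big|F(w,P(w,u))_+\big|.$$

The inactive inequalities and the inequality $a>0$ persist, with a margin, in a small neighborhood. ∎

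**Lemma 4.2.** *Let $\mathcal M$ be a nonempty closed subset of $L_\infty$ on an interval $[0,T']$, on which $r^0$ is increasing and bi-Lipschitz and $r^0(\tau)<\tau$. Let $\mathcal T:\mathcal M\to\mathcal M$ satisfy*

$$|\mathcal T\omega-\mathcal T\omega'|(\tau)\le C\Big(\int_0^\tau|\omega-\omega'|\,ds+|\omega-\omega'|^-(\tau)\Big), \tag{17}$$

*where the last term is zero if $r^0(\tau)<0$. Then $\mathcal T$ has a unique fixed point $\omega^*$, and*

$$\|\omega-\omega^*\|\le C'\|\omega-\mathcal T\omega\|\qquad(\omega\in\mathcal M) \tag{18}$$

*both in $L_1$ and in $L_\infty$. The constant $C'$ depends only on $C$, $T'$ and $r^0$.*

*Proof.* Let $\tau-r^0(\tau)\ge\delta>0$ and $\dot r^0\ge c$, where $0<c\le1$. In either norm with the weight $e^{-K\tau}$, the Lipschitz constant of $\mathcal T$ is at most $C(K^{-1}+c^{-1}e^{-K\delta})$. This is less than $1/2$ for large $K$. ∎

**Continuation past $T$.** For $T<\tau\le T_*$, with $T_*-T$ small, put

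$$r^0(\tau)=r^0(T)+\tau-T,\qquad w^0(\tau)=\big(x^0(T),z^0(T),y^0(r^0(\tau))\big).$$

The values $y^0(r^0(\tau))$ lie almost everywhere in a small neighborhood of $Y_T$. By (R3), Lemma 4.1 and a finite covering of $Y_T$, we can choose a measurable $u^0(\tau)$ so that $(w^0,u^0)$ stays in a compact subset of $\mathcal Z$. Chains and levels extend to $[r_0,T_*]$.

**Trial controls.** For a measurable control $u^j$, define level by level

$$
w^j=(x^0,z^0,(y^j)^-),\quad y^j=h(w^j,u^j),\quad v^j=\frac{(v^j)^-\,\dot r^0}{a(w^j,u^j)},\quad p^j=v^jf(w^j,u^j), \tag{19}
$$

starting from $y^j=y_*$ and $v^j=1$ on $I_-$. Past $T$, the functions $x^0,z^0$ keep their final values. Put $\omega^j=(p^j,y^j)$. For $j=0$ we get $v^0=1$ and $p^0=\dot x^0$ on $[0,T]$.

A control $u^j$ on $[0,T]$ is a *trial control* if:

- $(w^j,u^j)$ lies almost everywhere in a compact subset of $\mathcal Z$;
- $u^j=u^0$ on all chains whose roots are sufficiently close to $r_0$, to $0$, or to the root of $T$.

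Given finitely many trial controls, we decrease $T_*$ so that they equal $u^0$ on every chain that meets $[2T-T_*,T_*]$. We continue them past $T$ by $u^0$.

**Variations.** A *variation* $V=(\xi,\bar v,\bar u,\gamma)$ consists of functions $\bar v\in L_\infty(I_-)$ and $\bar u\in L_\infty([0,T],\mathbb R^d)$, a finitely supported family of weights $\gamma_j\ge0$ attached to trial controls, and a vector $\xi\in\mathbb R^n$ with

$$e_t\xi=0,\qquad e_r\xi=-\int_{I_-}\bar v\,d\theta. \tag{20}$$

Variations form a convex cone $\mathcal V$. On $I_-$ put $\bar t(\theta)=-\int_\theta^0\bar v\,ds$ and $\bar y=\dot y_*\bar t$. On $[0,T]$ write

$$\bar w=(\bar x,\bar z,\bar y^-),\qquad \bar t=e_t\bar x,\qquad \delta f=f_w\bar w+f_u\bar u,$$

and define $\delta h,\delta a,\delta F,\delta G$ in the same way. The *system in variations* is

$$\bar y=\delta h,\qquad \bar v=\bar v^--\delta a/a,\qquad \bar p=\delta f+\bar vf, \tag{21}$$

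$$\bar x(\tau)=\xi+\int_0^\tau\Big(\bar p+\sum_j\gamma_j(p^j-p^0)\Big)ds, \tag{22}$$

$$
\bar z_i(\tau)=R_i(\tau)\bar x(\tau)+\mathbf 1_{\{b>0\}}\Big[-\Gamma_i(\tau)\bar t(b)+\int_0^b\Big(g_{iy}\bar y+g_i\bar v+\sum_j\gamma_j\Delta_{ij}(\tau,s)\Big)ds\Big]. \tag{23}
$$

Here $b=b_i^0(\tau)$, the functions $g_i,g_{iy}$ are taken at $(x^0(\tau),y^0(s))$, and

$$\Delta_{ij}(\tau,s)=g_i(x^0(\tau),y^j(s))\,v^j(s)-g_i(x^0(\tau),y^0(s)).$$

We regard this as an equation for $\bar\omega=(\bar p,\bar y)$, with $\bar v=e_t\bar p$. By Lemma 4.2 it has a unique bounded solution, and the solution is linear in $V$.

Call $V$ *tangent* if $\delta G=0$ a.e. and $\delta F_i\le0$ a.e. on $\{F_i=0\}$ for every $i$. Tangent variations form a convex cone $\mathcal V_0$.

**Proposition 4.3.** *Let $\mathcal P$ be the convex hull of finitely many tangent variations, and let $\sigma_0>0$. For small $\varepsilon>0$ there are Lipschitz functions $x^\varepsilon$ on $[0,T+\varepsilon\sigma_0]$, depending continuously on $V\in\mathcal P$ in the uniform norm, with the following properties. All estimates are uniform in $V\in\mathcal P$ and $|\sigma|\le\sigma_0$.*

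*(i) After a change of time, the restriction of $x^\varepsilon$ to $[0,T+\varepsilon\sigma]$ is the state of a process satisfying (6). These processes have uniformly bounded controls and tend to the reference process in the sense of Definition 2.2.*

*(ii) We have $x^\varepsilon=x^0+\varepsilon\bar x+o(\varepsilon)$ uniformly on $[0,T]$, and*

$$x^\varepsilon(T+\varepsilon\sigma)=x^0(T)+\varepsilon\bar x(T)+\int_T^{T+\varepsilon\sigma}p^0\,d\tau+o(\varepsilon). \tag{24}$$

*Proof.* Let $u^1,\dots,u^{J_0}$ be the trial controls occurring in $\mathcal P$.

*Step 1: chattering along chains.* For a large integer $n_\varepsilon$ and $j\ge1$, let $B_j$ be the set of $\theta\in I_-$ for which the fractional part of $n_\varepsilon\theta$ belongs to

$$\big[\varepsilon(\gamma_1+\dots+\gamma_{j-1}),\ \varepsilon(\gamma_1+\dots+\gamma_j)\big).$$

Let $A_j\subset[0,T_*]$ consist of the points with roots in $B_j$, and let $A_0$ be the rest of $[0,T_*]$. For $\chi\in L_1(0,T)$,

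$$\int_0^T(\mathbf 1_{A_j}-\varepsilon\gamma_j)\chi\,ds=\int_{I_-}(\mathbf 1_{B_j}-\varepsilon\gamma_j)\sum_{k\ge1}\chi(\theta_k)\frac{d\theta_k}{d\theta}\,d\theta .$$

The integral of $\mathbf 1_{B_j}-\varepsilon\gamma_j$ over any interval is at most $1/n_\varepsilon$ in absolute value. By density of step functions, the right side tends to zero as $n_\varepsilon\to\infty$, uniformly in $V$ and uniformly for $\chi$ in a compact subset of $L_1$. We can therefore choose $n_\varepsilon$, independent of $V$, so that

$$\Big|\int_0^{b}(\mathbf 1_{A_j}-\varepsilon\gamma_j)\chi\,ds\Big|\le\varepsilon^2 \tag{25}$$

for all $b,\tau\in[0,T]$ and for $\chi=1$, $\chi=p^j-p^0$, $\chi=\Delta_{ij}(\tau,\cdot)$. In particular, for $j\ge1$ the set $A_j\cap[0,T]$ has measure $O(\varepsilon)$, and its part in any interval of length $O(\varepsilon)$ has measure $O(\varepsilon^2)$.

*Step 2: System B.* On $I_-$ put

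$$v=1+\varepsilon\bar v,\qquad \rho(\theta)=\theta+\varepsilon\bar t(\theta),\qquad y=y_*(\rho).$$

On $[0,T_*]$ the unknown is $\omega=(p,y)$. It determines

$$x(\tau)=x^0(0)+\varepsilon\xi+\int_0^\tau p\,ds,\qquad \rho=e_tx,\qquad v=e_tp,\qquad b_i=e_{b_i}x,$$

$$
z_i(\tau)=\int_0^\tau\mathbf 1_{\{\rho(s)<b_i(\tau)\}}\,g_i(x(\tau),y(s))\,v(s)\,ds+\int_0^{\min(b_i(\tau),0)}g_i(x(\tau),y_*(s))\,ds, \tag{26}
$$

and $w=(x,z,y^-)$.

Cover a compact subset of $\mathcal Z$ containing all pairs $(w^j,u^j)$, $0\le j\le J_0$, by finitely many neighborhoods from Lemma 4.1. There is $\delta>0$ such that, for each $j$ and almost every $\tau$, one of the maps is defined for $|w-w^j(\tau)|\le\delta$, $|u-u^j(\tau)|\le\delta$. Select this map measurably in $\tau$ and call it $\kappa^j_\tau$.

For $\tau\in A_j$, let $\hat w$ be the projection of $w(\tau)$ onto the closed $\delta$-ball about $w^j(\tau)$. Put

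$$u=\kappa^0_\tau(\hat w,u^0+\varepsilon\bar u)\ \text{ on }A_0,\qquad u=\kappa^j_\tau(\hat w,u^j)\ \text{ on }A_j,\ j\ge1,$$

with $\bar u=0$ past $T$. *System B* is the equation

$$\omega=\mathcal T\omega:=\Big(\frac{v^-\dot r^0}{a(\hat w,u)}\,f(\hat w,u),\ \ h(\hat w,u)\Big). \tag{27}$$

The pairs $(\hat w,u)$ stay in a fixed compact subset of $\mathcal Z$. Hence, for a large constant $B$, the map $\mathcal T$ preserves the closed set $\mathcal M$ given by

$$|y|\le B,\qquad |p|\le Bv,\qquad B^{-k-1}\le v\le B^{k+1}\ \text{ at level }k .$$

On $\mathcal M$ we have $v\ge\mathrm{const}>0$. For two elements of $\mathcal M$, the indicators in (26) therefore differ on a set of measure at most $C\max_{[0,\tau]}|x-x'|$. Allowing different initial values, we obtain

$$|z-z'|(\tau)\le C\Big(|x(0)-x'(0)|+\int_0^\tau|\omega-\omega'|\,ds\Big). \tag{28}$$

For the same reason, $z$ is Lipschitz in $\tau$ with a uniform constant.

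Thus (17) holds with a constant independent of $\varepsilon$ and $V$, and (27) has a unique solution $\omega^\varepsilon$. For fixed $\varepsilon$, a small change of $V$ changes the sets $A_j$ by a small measure and the other data by a small amount. By (18), $\omega^\varepsilon$ depends continuously on $V$ in $L_1$. Hence $x^\varepsilon$ depends continuously on $V$ in the uniform norm.

*Step 3: an approximate solution.* On $[0,T]$ define

$$\tilde\omega=\omega^0+\varepsilon\bar\omega\ \text{ on }A_0,\qquad \tilde\omega=\omega^j\ \text{ on }A_j,\ j\ge1.$$

It belongs to $\mathcal M$ for small $\varepsilon$. Mark the functions determined by $\tilde\omega$ with a tilde. We write $o_1(\varepsilon)$ for a function that is $O(\varepsilon)$ in $L_\infty$ and $o(\varepsilon)$ in $L_1$. From (22) and (25),

$$\tilde x=x^0+\varepsilon\bar x+O(\varepsilon^2). \tag{29}$$

We claim that

$$\tilde z=z^0+\varepsilon\bar z+o_1(\varepsilon). \tag{30}$$

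The $L_\infty$ bound follows from (28). By dominated convergence, it remains to show that the remainder is $o(\varepsilon)$, uniformly in $V$, at almost every $\tau$. Put $b=b_i^0(\tau)$.

If $b<0$, then for small $\varepsilon$ only the second integral in (26) is present. Its increment is $\varepsilon R_i\bar x+o(\varepsilon)$, as required.

By (R1), for almost every other $\tau$ the number $b$ is positive and is a Lebesgue point of $y^0$. Taylor's formula and (25) give

$$
\int_0^b g_i(\tilde x(\tau),\tilde y)\,\tilde v\,ds=z_i^0(\tau)+\varepsilon\int_0^b\Big(g_{ix}\bar x(\tau)+g_{iy}\bar y+g_i\bar v+\sum_j\gamma_j\Delta_{ij}\Big)ds+o(\varepsilon).
$$

For small $\varepsilon$, the actual upper limit in (26) is the point $s_\varepsilon\in(0,\tau]$ with $\tilde\rho(s_\varepsilon)=\tilde b_i(\tau)$. It satisfies $|s_\varepsilon-b|\le C\varepsilon$. The Lebesgue point property and the last sentence of Step 1 show that the integral of $|\tilde y-y^0(b)|$ between $b$ and $s_\varepsilon$ is $o(\varepsilon)$. Therefore

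$$
\begin{aligned}
\int_b^{s_\varepsilon}g_i(\tilde x(\tau),\tilde y)\,\tilde v\,ds&=\Gamma_i(\tau)\big(\tilde b_i(\tau)-\tilde\rho(b)\big)+o(\varepsilon)\\
&=\varepsilon\,\Gamma_i(\tau)\big(e_{b_i}\bar x(\tau)-\bar t(b)\big)+o(\varepsilon).
\end{aligned}
$$

Adding the two integrals and comparing with (23) proves (30).

*Step 4: the residual.* If $\tau\in A_j$, then $r^0(\tau)$ lies in the same set $A_j$ or in $I_-$.

On $A_j$ with $j\ge1$, we thus have $\tilde w=w^j+O(\varepsilon)$ and $\tilde v^-=(v^j)^-+O(\varepsilon)$. So $\mathcal T\tilde\omega-\tilde\omega=O(\varepsilon)$ on this set, which has measure $O(\varepsilon)$.

On $A_0$ we have $\tilde w=w^0+\varepsilon\bar w+o_1(\varepsilon)$ and $\tilde v^-=1+\varepsilon\bar v^-$. Since $V$ is tangent, $\delta G=0$ and

$$(F_i+\varepsilon\,\delta F_i)_+\le C\varepsilon\,\mathbf 1_{\{-C\varepsilon\le F_i<0\}}=o_1(\varepsilon).$$

By (16), the control in $\mathcal T\tilde\omega$ equals $u^0+\varepsilon\bar u+o_1(\varepsilon)$. Expanding (27) and using (21), we get $\mathcal T\tilde\omega=\omega^0+\varepsilon\bar\omega+o_1(\varepsilon)$ on $A_0$.

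Hence $\mathcal T\tilde\omega-\tilde\omega=o_1(\varepsilon)$ on all of $[0,T]$. Estimate (18), applied on this interval, yields

$$\omega^\varepsilon=\tilde\omega+o_1(\varepsilon). \tag{31}$$

Together with (29), this proves the first assertion of (ii).

By (28) and (31), $w^\varepsilon=w^j+O(\varepsilon)$ on $A_j\cap[0,T]$. This remains true up to $T+\varepsilon\sigma_0$, since $x^\varepsilon$ and $z^\varepsilon$ are uniformly Lipschitz. So the projection is inactive on $[0,T+\varepsilon\sigma_0]$, that is, $\hat w=w^\varepsilon$. Near $T$ all the $\omega^j$ coincide with $\omega^0$. Thus $p^\varepsilon=p^0+O(\varepsilon)$ for $|\tau-T|\le\varepsilon\sigma_0$, which gives (24).

*Step 5: return to the original time.* By (20), $e_rx^\varepsilon(0)=\rho(r_0)$. By (27), $e_rp^\varepsilon=v^-\dot r^0$. Consequently

$$e_rx^\varepsilon(\tau)=\rho(r^0(\tau))<\rho(\tau),$$

which is (15). The inequalities $b_i\le\rho$ follow from (R1).

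After composition with $\rho^{-1}$, equations (26)–(27) become (2)–(3). The mixed constraints and the bound $\dot r\ge\mathrm{const}>0$ hold by Lemma 4.1.

Finally, $u^\varepsilon\to u^0$ in $L_1$ in the time $\tau$. The maps $\rho$ are uniformly bi-Lipschitz and tend uniformly to the identity. Approximating $u^0$ in $L_1$ by continuous functions, we see that $u^\varepsilon\circ\rho^{-1}\to u^0$ in $L_1$ as well. This proves (i). ∎

## 5. Lagrange multipliers rule

From now on, the reference process gives a Pontryagin minimum. Let $\Lambda$ be the convex hull of the essential limit values of $p^0$ at $T$. It is compact. For multipliers $(\alpha,\beta,\mu)$, put

$$\mathcal L(V)=l_{x_0}\xi+l_{x_1}\bar x(T)+\sum_k\int_{[0,T]}\Phi_{kx}\bar x\,d\mu_k .$$

**The endpoint and state constraints.**

**Lemma 5.1.** *There are $L\in\Lambda$ and $(\alpha,\beta,\mu)$, satisfying the corresponding parts of a)–c), such that $l_{x_1}L=0$ and $\mathcal L\ge0$ on $\mathcal V_0$.*

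*Proof.* For $L\in\Lambda$ and $(V,\sigma)\in\mathcal V_0\times\mathbb R$, put $\bar e=(\xi,\bar x(T)+\sigma L)$. Let $\mathcal A_L(V,\sigma)$ be the collection of

- the numbers $\varphi_i'\bar e$, for $i=0$ and for the active $i$;
- the restrictions of $\Phi_{kx}\bar x$ to the nonempty contact sets $\{t:\Phi_k(x^0(t))=0\}$.

It belongs to a product $\mathcal X$ of real lines and spaces of continuous functions, ordered pointwise. Consider the convex cone

$$D_L=\big\{(\mathcal A_L(V,\sigma)+s,\ \eta'\bar e):\ V\in\mathcal V_0,\ \sigma\in\mathbb R,\ s\in\mathcal X,\ s\ge0\big\}.$$

Suppose that some $D_L$ is not the whole space. Then a nonzero continuous functional is nonnegative on it. Indeed, if the vectors $\eta'\bar e$ do not fill their finite-dimensional space, we separate in that space. If they do, then $D_L$ has interior points, and the separation theorem applies.

By the Riesz theorem this functional is a nontrivial triple $(\alpha,\beta,\mu)$ with the required signs and supports. It satisfies $\mathcal L(V)+\sigma l_{x_1}L\ge0$ for all $(V,\sigma)$, which gives the assertion.

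It remains to exclude the case where every $D_L$ is the whole space. Let $\mathbb B$ be the closed unit ball in the space of values of $\eta$. In this case, for each $(L,\chi)\in\Lambda\times\mathbb B$ there is $(V,\sigma)$ with

$$\mathcal A_L(V,\sigma)<-1,\qquad |\eta'\bar e-\chi|<\tfrac12. \tag{32}$$

These conditions are open in $(L,\chi)$ and convex in $(V,\sigma)$. A finite partition of unity gives a continuous map $(L,\chi)\mapsto(V,\sigma)$ satisfying (32). Its values lie in a set $\mathcal P\times[-\sigma_0,\sigma_0]$ of the kind considered in Proposition 4.3.

Let $\hat p(\tau)$ be the point of $\Lambda$ nearest to $p^0(\tau)$. The essential supremum of $|p^0-\hat p|$ over $|\tau-T|\le\varepsilon\sigma_0$ tends to zero. For $\varepsilon\le|\sigma|\le\sigma_0$, let $L_\varepsilon(\sigma)$ be the mean value of $\hat p$ between $T$ and $T+\varepsilon\sigma$. Interpolate linearly for $|\sigma|\le\varepsilon$. Then $L_\varepsilon$ is a continuous map into $\Lambda$, and (24) becomes

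$$x^\varepsilon(T+\varepsilon\sigma)=x^0(T)+\varepsilon\big(\bar x(T)+\sigma L_\varepsilon(\sigma)\big)+o(\varepsilon). \tag{33}$$

Put $\eta^\varepsilon=\varepsilon^{-1}\eta\big(x^\varepsilon(0),x^\varepsilon(T+\varepsilon\sigma)\big)$, and let $\Pi$ be the projection onto $\mathbb B$. By Brouwer's theorem, the map

$$(L,\chi)\mapsto\big(L_\varepsilon(\sigma),\ \Pi(\chi-\eta^\varepsilon)\big)$$

has a fixed point. At this point, (33) shows that the increment of the endpoints is $\varepsilon\bar e+o(\varepsilon)$. By (32), $|\chi-\eta^\varepsilon|<1$ for small $\varepsilon$. So the projection is inactive, and $\eta^\varepsilon=0$.

The first inequality in (32) shows that the cost decreases and that the endpoint inequalities hold. The functions $\bar x$, $V\in\mathcal P$, form a compact family, so $\Phi_{kx}\bar x\le-1/2$ on a fixed neighborhood of the contact set. Outside this neighborhood, $\Phi_k(x^0)$ is negative with a margin. Hence the state constraints hold on $[0,T]$ for small $\varepsilon$. By (R2) they also hold past $T$.

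In view of Proposition 4.3(i), this contradicts the Pontryagin minimum. ∎

**The mixed constraints.**

**Lemma 5.2.** *There are bounded measurable $\nu\ge0$ and $m$, with $\nu_iF_i=0$, such that*

$$\mathcal L(V)+\int_0^T(\nu\,\delta F+m\,\delta G)\,d\tau\ge0\qquad\text{for all }V\in\mathcal V. \tag{34}$$

*Proof.* By RMC and compactness, $G_u$ has the bounded right inverse $G_u^\dagger=G_u^\top(G_uG_u^\top)^{-1}$ along the process. There is also a bounded measurable $\zeta(\tau)$ with $G_u\zeta=0$ and $F_{iu}\zeta\le-1$ for the active $i$. To obtain it, take a finite covering, project the vectors from RMC onto $\ker G_u$, and rescale.

Define the violation and the corrected control by

$$\mathcal N(\tau,\bar w,\bar u)=|\delta G|+\sum_{i:\,F_i=0}(\delta F_i)_+,\qquad \bar\kappa(\tau,\bar w,\bar u)=\bar u-G_u^\dagger\,\delta G+C_1\mathcal N\zeta .$$

For a large constant $C_1$, the pair $(\bar w,\bar\kappa)$ satisfies the linearized mixed constraints. Moreover, $\bar\kappa$ is uniformly Lipschitz in $\bar w$, and $|\bar\kappa-\bar u|\le C\mathcal N$.

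Given $V\in\mathcal V$, substitute $\bar\kappa$ for $\bar u$ in (21)–(23). By Lemma 4.2 the new system has a solution. This solution corresponds to a tangent variation with the same $\xi$, $\gamma$ and $\bar v|_{I_-}$.

The solution belonging to $V$ satisfies the new system with a residual at most $C\mathcal N$. By (18), the two functions $\bar x$ differ by at most $C\int\mathcal N\,d\tau$, where $C$ does not depend on $V$. Lemma 5.1 therefore gives

$$\mathcal L(V)+C_2\int_0^T\mathcal N\,d\tau\ge0\qquad(V\in\mathcal V).$$

The left side is the maximum of the left side of (34) over the set

$$0\le\nu_i\le C_2\mathbf 1_{\{F_i=0\}},\qquad |m|\le C_2,$$

which is convex and weak* compact in $L_\infty$.

We now use the minimax theorem [9]: if a function on a product of convex sets is affine in each variable, the second set is compact, and the function is continuous in the second variable, then $\inf\max=\max\inf$. It yields one pair $(\nu,m)$ that serves for all $V$. ∎

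## 6. Analysis of the Lagrange inequality. Proof of Theorem 3.1

Conditions a)–c) are already established.

**The adjoint system.** We define $\psi,\lambda,q,E$ by (11), (12), the zero values of $q,E$ on $(r^0(T),T]$, and $\psi(T)=-l_{x_1}$.

To see that this is possible, take as unknowns on $[0,T]$ the functions $E^-$, $q^-$, $\lambda$ and the coefficient of $dt$ in (11). Substitute the second equation of (12) for $E^-(t)$ in $\overline H$. Then substitute $\overline H_z$ for the values of $\lambda$ at the current point $t$.

Each unknown at $t$ is now an affine expression, with bounded coefficients, in integrals of the unknowns over subsets of $[t,T]$ and in their values at finitely many advanced points. These points are $(r^0)^{-1}(t)$ and $(b_i^0)^{-1}(t)$ for those $b_i$ other than $t$. They exceed $t$ by a fixed positive amount. As in Lemma 4.2, the system is a contraction in the $L_\infty$ norm with the weight $e^{Kt}$ for large $K$. This gives d) and e).

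**Transformation of (34).** Fix $V\in\mathcal V$. Along the process $a=\dot r^0$, and (21) gives $\delta a=a(\bar v^--\bar v)$. Differentiating (9) and using $\lambda=\overline H_z$ and $aq^-=\overline H_y$, we find

$$
\begin{aligned}
\psi\,\delta f-\overline H_x\bar x={}&\lambda\bar z+a(q\bar y)^--(M_y+q)\bar y+aE^-(\bar v^--\bar v)\\
&+\overline H_u\bar u+\nu\,\delta F+m\,\delta G.
\end{aligned} \tag{35}
$$

By (23), Fubini's theorem and the substitutions $s=b_i^0(\tau)$,

$$
\int_0^T\lambda\bar z\,d\tau=\int_0^T\Big(\sum_i\lambda_iR_i\bar x-S\bar t+M_y\bar y+M\bar v+\sum_j\gamma_j\big(v^jM(\tau,y^j)-M\big)\Big)d\tau. \tag{36}
$$

Integrate $d(\psi\bar x)$ over $[0,T]$ using (11) and (22), and insert (35) and (36). The terms containing $R_i$, $S$ and $M_y$ cancel. The coefficient of $\bar v$ is

$$\psi f+M-aE^-=H-aE^-=-E,$$

by (12). Writing $H^j=H(\tau,w^j,u^j)$, we obtain

$$
\begin{aligned}
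&\psi(T)\bar x(T)-\psi(0)\xi-\sum_k\int\Phi_{kx}\bar x\,d\mu_k-\int_0^T(\nu\,\delta F+m\,\delta G)\,d\tau\\
&\quad=\int_0^T\Big(a(E\bar v+q\bar y)^--(E\bar v+q\bar y)+\overline H_u\bar u+\sum_j\gamma_j(v^jH^j-H^0)\Big)d\tau .
\end{aligned}
$$

Since $E$ and $q$ vanish on $(r^0(T),T]$, the first two terms on the right integrate to $\int_{I_-}(E\bar v+q\bar y)\,d\theta$.

Along a chain,

$$v^j(\theta_k)=\prod_{i=1}^k\frac{\dot r^0(\theta_i)}{a(w^j(\theta_i),u^j(\theta_i))},\qquad \frac{d\theta_k}{d\theta}=\prod_{i=1}^k\frac1{\dot r^0(\theta_i)} .$$

Hence $\int_0^Tv^jH^j\,d\tau=\int_{I_-}W^j\,d\theta$, where $W^j(\theta)=W(\theta;u^j(\theta_1),\dots,u^j(\theta_N))$. Inequality (34) takes the form

$$
(\psi(0)-l_{x_0})\xi+\int_0^T\overline H_u\bar u\,d\tau+\int_{I_-}(E\bar v+q\dot y_*\bar t)\,d\theta+\sum_j\gamma_j\int_{I_-}(W^j-W^0)\,d\theta\le0 \tag{37}
$$

for all $V\in\mathcal V$. We examine its components separately.

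**The $\bar u$- and $\xi$-components.** An arbitrary $\bar u$ gives g). An arbitrary $\xi$ with $e_t\xi=e_r\xi=0$ gives the initial condition in f).

**The $\bar v$-component.** By f) and (20), the first term of (37) equals $-c_r\int_{I_-}\bar v\,d\theta$. Since $\bar t(\theta)=-\int_\theta^0\bar v\,ds$, we get

$$\int_{I_-}\Big(E(\theta)-c_r-\int_{r_0}^\theta q\dot y_*\,ds\Big)\bar v(\theta)\,d\theta\le0$$

for all bounded $\bar v$. This is i).

**The $\gamma$-component.** Iterating the second equation of (12) along a chain gives $E=W^0$ on $I_-$. By (37),

$$\int_{I_-}(W^j-W^0)\,d\theta\le0$$

for every trial control.

Suppose that (13) fails on a set of roots of positive measure. We may assume that $N(\theta)$ is constant on this set. After choosing Borel representatives, the pairs consisting of a root and an admissible tuple with $W>W^0$ form a Borel set. By von Neumann's selection theorem, such a tuple can be chosen as a Lebesgue measurable function of the root.

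Pass to a subset of positive measure on which the tuples are bounded and the numbers $a(w_k,u_k)$ are bounded away from zero. We may also keep this subset away from $r_0$, $0$ and the root of $T$. Use the selected tuples on the corresponding chains, and $u^0$ on all others. The result is a trial control with $\int(W^j-W^0)\,d\theta>0$, a contradiction. This proves h).

**The terminal condition.** Lemma 5.1 gives $\psi(T)L=0$. By the definitions of $\Lambda$ and $p^0$, the vector $L$ is a convex combination of positive multiples of vectors $f(x^0(T),z^0(T),y,u)$ with $y\in Y_T$ and $u\in\mathcal U(x^0(T),z^0(T),y)$. This gives j), and Theorem 3.1 is proved. ∎

## 7. Proof of Theorem 3.2

The notation of this proof is independent of Sections 4–6. The function $u^0$ is $1$-periodic and satisfies

$$u^0(s)=c\,u^0(2s)+e(s). \tag{38}$$

Hence $J(0,u^0)=0$, and the last assertion of the theorem follows. Doubling the argument is an isometry on $1$-periodic functions in $L_2(0,1)$. So $u^0$ is the only solution of (38) in that space.

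Suppose that there is a sequence of processes with $x\to0$ and $J<0$. We omit the index of the sequence. Denote the integral in $J$ by $\eta^2$, $\eta\ge0$, and put

$$\epsilon=x^{2k},\qquad m=2+\epsilon,\qquad K=c^{-2}.$$

Then $\eta^2<x$. Thus $\epsilon>0$ and $\eta<\epsilon^{1/(4k)}$. Also $1<K<2^{1/(4k)}$. We may assume that $m\le3$ and $\sqrt{2/m}\ge c$.

Let $w$ be the $1$-periodic extension of $u|_{[0,1)}$. The first square in $J$ gives $\|u-w\|_{L_2(0,7)}\le C\eta$. In the second square substitute $t=1+ms$. We obtain

$$\|w(s)-c\,w(ms)-e(s)\|_{L_2(0,2)}\le C\eta. \tag{39}$$

The functions $w$ are uniformly bounded. By (39), each of their weak limits solves (38). Therefore $w\to u^0$ weakly, and the Fourier coefficients satisfy

$$\hat w(2^j)\to c^j\qquad(j\ge0). \tag{40}$$

Put $\omega(\sigma)=\|w(\cdot+\sigma)-w\|_{L_2(0,1)}$. The interval $[0,m]$ contains two periods, so

$$\|w(ms+m\sigma)-w(ms)\|_{L_2(0,1)}\ge\sqrt{2/m}\;\omega(m\sigma)\ge c\,\omega(m\sigma).$$

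Comparing (39) at $s+\sigma$ and at $s$, we get

$$\omega(m\sigma)\le K\big(\omega(\sigma)+|e(\sigma)-1|+C\eta\big),\qquad 0<\sigma\le1. \tag{41}$$

Take $\sigma=1$. By periodicity, $\omega(\epsilon)=\omega(m)\le C\eta$. Now iterate (41) from $\sigma=\epsilon$. Since $|e(\sigma)-1|\le2\pi\sigma$ and $K/m\le3/4$,

$$\omega(m^n\epsilon)\le CK^n\eta+6\pi m^n\epsilon\qquad\text{whenever } m^n\epsilon\le1. \tag{42}$$

For these $n$ we have $2^n\le1/\epsilon$, and hence

$$K^n\eta\le\epsilon^{1/(4k)-\log_2K}\to0.$$

Fix $j$. Since $m\le3$, for small $\epsilon$ there is $n\ge0$ such that $\sigma=m^n\epsilon$ satisfies $1/4\le2^j\sigma\le3/4$. Then $|e(2^j\sigma)-1|\ge\sqrt2$. Bessel's inequality and (42) give

$$\sqrt2\,|\hat w(2^j)|\le\omega(\sigma)\le o(1)+6\pi\,2^{-j}.$$

By (40), $\sqrt2\,(2c)^j\le6\pi$ for every $j$. This is impossible, because $c>1/2$. ∎

**Comments to the maximum condition.** For a prescribed delay, the weights in (10) do not depend on the comparison controls. One might expect that, for a state-dependent delay, they could likewise be frozen at their reference values. The following example shows that they cannot.

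Let $u\in[0,1]$, let $u(s)=0$ for $s<0$, and consider

$$\dot r(t)=1+u(r(t)),\qquad r(0)=-1,\qquad J=\int_0^{3/2}\big(2u(t)-3u(r(t))^2\big)\,dt\to\min .$$

The substitution $s=r(t)$ in the second term, together with $r(3/2)<3/2$, gives

$$J\ge\int_0^{3/2}\Big(2u-\frac{3u^2}{1+u}\Big)ds\ge\frac12\int_0^{3/2}u\,ds .$$

So $u^0=0$ is the unique optimal control, and $r^0(t)=t-1$.

Since $u^0$ is constant and $r(3/2)$ is free, the classical costate of $r$ vanishes. The condition with the frozen delay would require $u=0$ to maximize $-2u+3u^2$ on $[0,1]$ for $0<t<1/2$. This is false, as $u=1$ shows. On the corresponding chains, formula (10) with $\alpha_0=1$ gives

$$W=-2u_1+\frac{3u_1^2-2u_2}{1+u_1},$$

whose maximum is attained at $u_1=u_2=0$. Thus the variable weights are needed even when the optimal control is smooth.

**Comments to the energy law.** Consider the Volterra equation of [8] with a fixed initial time and a $C^2$ kernel $k$. Write it as

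$$\dot x=k(t,t,x,u)+z,\qquad z(t)=\int_0^tk_t(t,s,x(s),u(s))\,ds,$$

and add a fictitious constant delay longer than $T$. Then $q=0$, and (14) forces $E=0$. By (12), $H=0$ along the process.

Here $z^0$ is the function $R$ of [8]. If $\psi^t$ and $\psi^x$ are the time and state components of $\psi$, the time costate of [8] is $\psi^t+\psi^xR$. The relation $H=0$ is then the energy evolution law of that paper, and (13) adds the pointwise maximum condition to it. When a true delay is present, $H$ need not vanish. The energy is passed along each chain by (12), and the balance is given by (14) at the root.

## REFERENCES

[1] R. B. Asher and H. R. Sebesta, Optimal control of systems with state-dependent time delay, *Internat. J. Control*, 14 (1971), 353–365.

[2] H. T. Banks, Necessary conditions for control problems with variable time lags, *SIAM J. Control*, 6 (1968), 9–47.

[3] A. Boccia and R. B. Vinter, The maximum principle for optimal control problems with time delays, *SIAM J. Control Optim.*, 55 (2017), 2905–2935.

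[4] H. Brunner and S. Maset, Time transformations for state-dependent delay differential equations, *Commun. Pure Appl. Anal.*, 9 (2010), 23–45.

[5] F. H. Clarke, P. D. Loewen and R. B. Vinter, Differential inclusions with free time, *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 5 (1988), 573–593.

[6] C.-H. Clerget and N. Petit, Optimal control of systems subject to input-dependent hydraulic delays, *IEEE Trans. Automat. Control*, 66 (2021), 245–260.

[7] A. V. Dmitruk, Variations of $v$-change of time in an optimal control problem with state and mixed constraints, *Izv. Math.*, 87 (2023), 726–767.

[8] A. V. Dmitruk and N. P. Osmolovskii, Necessary conditions for a weak minimum in a general optimal control problem with integral equations on a variable time interval, *Math. Control Relat. Fields*, 7 (2017), 507–535.

[9] K. Fan, Minimax theorems, *Proc. Nat. Acad. Sci. U.S.A.*, 39 (1953), 42–47.

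[10] T. Guinn, Reduction of delayed optimal control problems to nondelayed problems, *J. Optim. Theory Appl.*, 18 (1976), 371–377.

[11] N. Hritonenko and Yu. Yatsenko, *Modeling and Optimization of the Lifetime of Technologies*, Kluwer, Dordrecht, 1996.

[12] Y. Jiang, C. Mendico, Y. Wei, F. Zeng and Z. Zheng, State-dependent delays in optimal control and Hamilton–Jacobi equations, preprint, arXiv:2609.27776, 2026.

[13] X. Li and J. Yong, *Optimal Control Theory for Infinite Dimensional Systems*, Birkhäuser, Boston, 1995.

[14] B. S. Mordukhovich and L. Wang, Optimal control of delay systems with differential and algebraic dynamic constraints, *ESAIM Control Optim. Calc. Var.*, 11 (2005), 285–309.

[15] L. Samassi and R. Tahraoui, How to state necessary optimality conditions for control problems with deviating arguments?, *ESAIM Control Optim. Calc. Var.*, 14 (2008), 381–409.

[16] H. L. Smith, Reduction of structured population models to threshold-type delay equations and functional differential equations: a case study, *Math. Biosci.*, 113 (1993), 1–23.

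[17] J. Warga, *Optimal Control of Differential and Functional Equations*, Academic Press, New York, 1972.
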